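# Signed Clique-Width for Answer-Set Programming: The Exponent $3^k/\sqrt{k}$ Is Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bliem, Ordyniak and Woltran showed that consistency of a disjunctive answer-set program can be decided in linear time if its signed incidence graph is given by a $k$-expression, for fixed $k$. Their tables lead to a factor of $2^{O(8^k)}$ in the running time, whereas the known lower bound only excludes $2^{2^{o(k)}}$. We close this gap. Given a $k$-expression, a factor of $2^{O(3^k/\sqrt k)}$ suffices. Under the Exponential Time Hypothesis (ETH), $2^{o(3^k/\sqrt k)}$ is impossible, even if the dependency graph has cycle-rank at most two. For the number of bits in a state of a deterministic bottom-up tree automaton, we prove the matching bound unconditionally. We also show that the optimal base for classical models is $3$ under the Strong ETH, and we extend the ETH-tight bound to quantified Boolean formulas with any fixed number $q\ge2$ of quantifier blocks.

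## 1 Introduction

In Answer Set Programming (ASP), a problem is described by rules whose stable models are its solutions [11]. If rules may have disjunctive heads, deciding whether a solution exists is $\Sigma_2^P$-complete [5]. This has prompted a search for structural parameters that make the problem fixed-parameter tractable. The best-studied one is treewidth: for primal treewidth $k$, the dependence on the parameter is $2^{O(2^k)}$ [6].

Clique-width can be small on dense instances as well. Fischer, Makowsky and Ravve [8] used the clique-width of the signed incidence graph to count the models of a CNF formula. Single-exponential algorithms for this task also follow from [2, 10]. Bliem, Ordyniak and Woltran [1] carried the approach over to ASP, with one algorithm for classical models and one for answer sets. Both take a $k$-expression as input. The first works with $8^k$ possible triples of label sets. The second works with sets of such triples, which gives a dependence of $2^{O(8^k)}$. The same paper shows that directed width measures alone do not help: ASP remains $\Sigma_2^P$-hard at cycle-rank two of the dependency graph, and at cycle-rank one of the oriented incidence graph.

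On the side of lower bounds, Lampis and Mitsou [18] proved that, under ETH, $\exists\forall$-formulas need time double-exponential in the treewidth. Hecher and Kiesel [13] excluded time $2^{2^{o(k)}}\cdot\mathrm{poly}$ for disjunctive ASP under several parameters, including clique-width. For more quantifier blocks the dependence becomes a tower of exponentials [3, 7]. These results determine the number of exponentials. They leave open whether the answer-set algorithm of [1] can be improved to $2^{O(2^k)}$, as for treewidth, or even to $2^{O(1.01^k)}$. Optimal bases are known for several single-exponential graph problems on clique-width [14, 17], but to our knowledge not for either problem of [1].

We determine how far both algorithms can be improved. Throughout, a $k$-expression of the signed incidence graph is part of the input.

First, for *answer sets* we give an algorithm with dependence $2^{O(3^k/\sqrt k)}$ and show that, under ETH, its exponent is optimal up to a constant factor. The hard programs have the same bounds of two and one on the cycle-rank as those in [1]. Thus even combining these directed restrictions with clique-width gains nothing. For deterministic bottom-up automata, the same construction gives a matching bound on table size without any hypothesis.

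Second, for *classical models* we obtain the dependence $3^k$ and show that the base is optimal under the Strong ETH.

Third, for *quantified CNF formulas* with a fixed number $q\geq 2$ of blocks, the innermost one existential, the optimal dependence under ETH is a tower of $q-1$ twos with $\Theta(3^k/\sqrt k)$ on top.

The source of these numbers is that a label class of atoms can be all false, all true, or mixed. A mixed class satisfies every later rule that one of the other two would satisfy. The relevant quantity is therefore the size of a largest antichain among the $3^k$ patterns. Our main construction uses such an antichain as an address space, at a cost of only a constant number of extra labels. This precision is needed, because each extra label loses a factor of about three in the exponent.

## 2 Preliminaries

**Answer Set Programming.** A program $\Pi$ has a set of atoms and a set of rules. A rule $r$ has a head $h(r)$, a positive body $p(r)$ and a negative body $n(r)$, all sets of atoms. A set $J$ of atoms *violates $r$ relative to $I$* if $n(r)\cap I=\emptyset$, $p(r)\subseteq J$ and $h(r)\cap J=\emptyset$. If $J$ violates no rule relative to $I$, it is a model of the *reduct* $\Pi^I$. A set $I$ is a *model* of $\Pi$ if it is a model of $\Pi^I$. It is an *answer set* if, in addition, no proper subset is a model of $\Pi^I$. A program is *consistent* if it has an answer set.

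We treat a clause as the rule with the unnegated variables in its head and the negated ones in its positive body. A CNF formula is then a program with the same models.

**Graph Representations.** The *signed incidence graph* joins an atom $a$ and a rule $r$ by an edge of sign $\ell\in\{h,p,n\}$ whenever $a\in\ell(r)$. An orientation of it is *homogeneous* if, at each rule, edges of equal sign all enter or all leave that rule. The *dependency graph* has an arc $(a,b)$ between distinct atoms if some rule has $a$ in its head and contains $b$.

The *cycle-rank* of an acyclic digraph is $0$. For a strongly connected digraph with a cycle, it is one plus the least cycle-rank obtainable by deleting a vertex. Otherwise it is the maximum over the strong components. The *undirected cycle-rank* is the cycle-rank of the symmetric closure. Bounded cycle-rank implies bounded directed treewidth, directed pathwidth, DAG-width and Kelly-width; see [1].

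**Clique-Width.** A *$k$-expression* builds a graph with vertex labels in $[k]=\{1,\dots,k\}$ by the following operations:

- $i(v)$ creates a vertex $v$ with label $i$;
- $\oplus$ takes a disjoint union;
- $\rho_{i\to j}$ renames label $i$ to $j$;
- $\eta^\ell_{i,j}$, for $i\ne j$, adds all edges of sign $\ell$ between the vertices labeled $i$ and those labeled $j$.

A $k$-expression *for $\Pi$* builds the signed incidence graph of $\Pi$. We write $|\theta|$ for the number of operations in $\theta$, and $\Pi_\sigma$ for the program built by a subexpression $\sigma$. Edge insertions involving an empty class can be dropped. In any other $\eta^\ell_{i,j}$, one class contains only atoms and the other only rules. We take $i$ to be the class of atoms.

**Sweeps.** We describe the expressions in our reductions by *sweeps*, which have three kinds of steps.

- *Inserting* a vertex $v$ creates a new active class $\{v\}$.
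- Two active classes may be *fused* if every vertex not yet inserted has the same signed edges to all their members.
- An active class may be *retired* once all neighbors of its members have been inserted.

The *load* of a sweep is the largest number of simultaneously active classes. A sweep of load $\lambda$ translates step by step into a $(\lambda+1)$-expression. Each active class has its own label, all retired vertices share one further label, and a new vertex is joined to its earlier neighbors class by class.

**Words and Digits.** For $\alpha,\beta\in\{0,1,*\}^m$, write $\beta\preceq\alpha$ if $\beta_i=\alpha_i$ whenever $\alpha_i\neq *$. We call $0$ and $1$ the *Boolean* letters. A *digit* is a pair $(x,y)$ of variables. Its *value* under an assignment is $0$ if both are false, $1$ if both are true, and $*$ otherwise.

**Complexity Hypotheses.** ETH [15] asserts that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. By the Sparsification Lemma [16], the same then holds, for some $\delta>0$, with the number of clauses in place of $N$. The Strong ETH (SETH) [15] implies that there is no $c<2$ for which CNF-SAT can be solved in time $c^N$ times a polynomial in the formula size.

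## 3 Algorithms

This section establishes the upper bounds that our constructions will match. Fix a $k$-expression $\theta$ for $\Pi$.

### 3.1 Classical Semantics

As in [8], we count models by inclusion–exclusion. Call a vertex set $Z$ of $\Pi_\sigma$ *admissible* if its set $I$ of atoms violates, relative to $I$, every rule in $Z$. Its *weight* is $(-1)^t$, where $t$ is the number of rules in $Z$. For fixed $I$, these weights sum to $1$ if $I$ is a model and to $0$ otherwise.

**Definition 1.** For $\gamma\in\{0,1,*\}^k$, let $f_\sigma(\gamma)$ be the total weight of the admissible sets that contain every class $i$ with $\gamma_i=1$ and avoid every class $i$ with $\gamma_i=0$.

**Theorem 1.** *Given a $k$-expression $\theta$ for $\Pi$, the models of $\Pi$ can be counted with $O(3^k|\theta|)$ arithmetic operations on integers of $O(|\theta|)$ bits.*

*Proof.* The number of models is $f_\theta(*\cdots*)$. We compute all $f_\sigma$ bottom-up.

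For $\sigma=i(v)$ and $\gamma_i=0,1,*$, the values are $1,1,2$ if $v$ is an atom and $1,-1,0$ if $v$ is a rule. For a union, $f_{\sigma_1\oplus\sigma_2}(\gamma)=f_{\sigma_1}(\gamma)f_{\sigma_2}(\gamma)$. For $\sigma=\rho_{i\to j}(\sigma')$, we have $f_\sigma(\gamma)=f_{\sigma'}(\gamma[i:=\gamma_j])$.

Let $\sigma=\eta^\ell_{i,j}(\sigma')$, and put $b=1$ if $\ell=p$ and $b=0$ otherwise. A set is admissible for $\sigma$ exactly if it is admissible for $\sigma'$ and, in addition, gives all atoms of class $i$ the truth value $b$ or avoids class $j$. Hence

$$f_\sigma(\gamma)=f_{\sigma'}(\gamma[i:=b])+f_{\sigma'}(\gamma[j:=0])-f_{\sigma'}(\gamma[i:=b,\,j:=0]).$$

Here a term is read as $0$ if its substitution overwrites the opposite Boolean letter. This is correct because both classes are nonempty. All values have absolute value at most $2^{|\theta|}$. ∎

### 3.2 Answer-Set Semantics

We use the triples and recurrences of [1] with two changes. Truth values are recorded only for classes that consist of atoms, and sets of triples are closed under domination. The second change is the usual antichain idea from automata theory [4].

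An *atom label* of $\sigma$ is a label whose class is nonempty and contains only atoms. A *rule label* is one whose class contains a rule.

**Definition 2.** Let $P_\sigma$ be the set of triples $R=(R_T,R_F,R_U)$ such that $R_T\cup R_F$ is the set of atom labels and $R_U$ is a set of rule labels. Put $R\le R'$ if
$$R_T\subseteq R'_T,\qquad R_F\subseteq R'_F,\qquad R_U\supseteq R'_U.$$
For $X\subseteq P_\sigma$, let ${\downarrow}X$ be the set of triples that are below or equal to some member of $X$. Sets of this form are *down-sets*.

For sets $J\subseteq I$ of atoms of $\Pi_\sigma$, define $\mathrm{tr}_\sigma(I,J)\in P_\sigma$ as follows. Its first component holds the atom labels with an atom in $J$, and its second those with an atom outside $J$. Its third holds the labels of the rules of $\Pi_\sigma$ that $J$ violates relative to $I$. Let

$$\pi_\sigma(I)=\big(\mathrm{tr}_\sigma(I,I),\ {\downarrow}\{\mathrm{tr}_\sigma(I,J)\mid J\subsetneq I\}\big).$$

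We need three operations on triples. The triple $R\oplus R'$ is the componentwise union, and $R^{i\to j}$ results from renaming $i$ to $j$. In both cases we then restrict the first two components to the atom labels of the new subexpression. Finally, $R^{S,i,j}$ results from deleting $j$ from $R_U$ if $i\in S$, and equals $R$ otherwise. Operations are applied to sets of triples elementwise, with $\oplus$ ranging over all pairs.

**Definition 3.** The table $g(\sigma)$ is given by the following recursion.

- For an atom $a$, the table $g(i(a))$ consists of $\big((\{i\},\emptyset,\emptyset),\{(\emptyset,\{i\},\emptyset)\}\big)$ and $\big((\emptyset,\{i\},\emptyset),\emptyset\big)$.
- For a rule $r$, the table $g(i(r))$ consists of $\big((\emptyset,\emptyset,\{i\}),\emptyset\big)$.
- The table $g(\sigma_1\oplus\sigma_2)$ consists of the pairs
$$\Big(Q_1\oplus Q_2,\ {\downarrow}\big((\Gamma_1\oplus\Gamma_2)\cup(\{Q_1\}\oplus\Gamma_2)\cup(\Gamma_1\oplus\{Q_2\})\big)\Big)$$
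with $(Q_1,\Gamma_1)\in g(\sigma_1)$ and $(Q_2,\Gamma_2)\in g(\sigma_2)$.
- A unary operation replaces each pair $(Q,\Gamma)$ by $(\varphi(Q),{\downarrow}\varphi(\Gamma))$. For $\rho_{i\to j}$, $\eta^h_{i,j}$, $\eta^p_{i,j}$ and $\eta^n_{i,j}$, respectively, $\varphi(R)$ is
$$R^{i\to j},\qquad R^{R_T,i,j},\qquad R^{R_F,i,j},\qquad R^{Q_T,i,j}.$$

**Lemma 1.** *The table $g(\sigma)$ consists of exactly the pairs $\pi_\sigma(I)$, where $I$ ranges over the sets of atoms of $\Pi_\sigma$.*

*Proof.* We use induction on $\sigma$. The claim is immediate for single vertices.

Each operation on triples computes the new value of $\mathrm{tr}(I,J)$ from the old value or values, where $Q=\mathrm{tr}(I,I)$. For union and renaming this follows from the definitions. An edge insertion changes only the rules of class $j$. If class $i$ has an atom in $J$ (sign $h$), outside $J$ (sign $p$), or in $I$ (sign $n$), then none of these rules is violated afterwards. Otherwise the same rules are violated as before.

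For fixed $Q$, each map $\varphi$ is monotone. For example, let $R\le R'$ and consider sign $h$. If $i\in R_T$, then $j$ is deleted from both $R_U$ and $R'_U$. Otherwise $R_U$ is unchanged and $R'_U$ can only shrink. Sign $p$ is symmetric, and the remaining maps apply the same inclusion-preserving operations to both triples. Monotonicity gives ${\downarrow}\varphi({\downarrow}X)={\downarrow}\varphi(X)$, which settles the unary cases.

For a union, write $I=I_1\cup I_2$ and $J=J_1\cup J_2$ according to the operands. Then $J\subsetneq I$ exactly if $J_1\subseteq I_1$, $J_2\subseteq I_2$, and at least one inclusion is proper. These are the three terms in Definition 3. Since $\oplus$ is monotone in both arguments, closing the operands downwards does not change the closure of the result. ∎

To count down-sets we use Hansel's theorem [12]: the lattice of subsets of a $j$-element set has at most $3^{\binom{j}{\lfloor j/2\rfloor}}$ down-sets.

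**Lemma 2.** *The poset $P_\sigma$ has at most $3^k$ elements and at most $4^{3^k/\sqrt k}$ down-sets.*

*Proof.* Encode a triple $R$ by a word. An atom label gets $1$ if it lies only in $R_T$, $0$ if it lies only in $R_F$, and $*$ if it lies in both. Any other label gets $0$ if it lies in $R_U$ and $*$ otherwise. This identifies $P_\sigma$ with an induced subposet of $(\{0,1,*\}^k,\preceq)$, so it suffices to count the down-sets of the latter.

Partition the words according to the positions of the letter $1$. This gives, for each $j$, exactly $\binom kj$ copies of the subset lattice of a $j$-element set. A down-set is determined by its intersections with these copies, and each intersection is a down-set of its copy. By Hansel's theorem, the number of down-sets is at most $3^E$, where

$$E=\sum_j\binom kj\binom j{\lfloor j/2\rfloor}\le\sum_j\binom kj\frac{2^j}{\sqrt{j+1}}\le\Big(3^k\sum_j\binom kj\frac{2^j}{j+1}\Big)^{1/2}\le 3^k\sqrt{\frac{3}{2(k+1)}}.$$

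The second inequality is Cauchy–Schwarz, and the last sum equals $(3^{k+1}-1)/(2k+2)$. The claim follows from $\sqrt{3/2}\,\log_2 3<2$. ∎

**Theorem 2.** *Given a $k$-expression $\theta$ for $\Pi$, consistency of $\Pi$ can be decided in time $2^{O(3^k/\sqrt k)}\cdot|\theta|$.*

*Proof.* A set $X$ contains a triple with empty third component exactly if ${\downarrow}X$ does. By Lemma 1, $\Pi$ is therefore consistent exactly if some $(Q,\Gamma)\in g(\theta)$ has $Q_U=\emptyset$ and $R_U\neq\emptyset$ for all $R\in\Gamma$. By Lemma 2, a table has at most $3^k4^{3^k/\sqrt k}$ entries. Each step of Definition 3 takes time polynomial in this bound. ∎

## 4 Hardness Results

### 4.1 Classical Semantics

After the two variables of a digit have been fused, later clauses can still require that one of them is true, or that one of them is false. This suffices to pass on three values with one label. We combine this observation with the grouping and repetition technique of Lokshtanov, Marx and Saurabh [19].

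**Theorem 3.** *Assume SETH and let $1<c<3$. No algorithm decides in time $c^k|\theta|^{O(1)}$ whether a CNF formula given by a $k$-expression $\theta$ has a model.*

*Proof.* Choose a constant $b$ such that $d=\lfloor b\log_2 3\rfloor$ satisfies $c^{b/d}<2$. Let $F$ be a CNF formula with $N$ variables and $\mu$ clauses. Split its variables into $\lceil N/d\rceil$ groups of size at most $d$. For each group, fix a surjection from $\{0,1,*\}^b$ onto its assignments. With $m=b\lceil N/d\rceil$, every word of length $m$ then encodes an assignment for $F$.

The new formula $F'$ has $2m+1$ consecutive rounds of $\mu$ columns each. Every column has $m$ fresh digits, $b$ for each group. We link each digit $(x,y)$ to its counterpart $(x',y')$ in the next column by the clauses

$$x\vee y\vee\neg x',\qquad x\vee y\vee\neg y',\qquad \neg x\vee\neg y\vee x'\vee\neg y',\qquad \neg x\vee\neg y\vee\neg x'\vee y'.$$

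Give the values $0,1,*$ the ranks $0,1,2$. The four clauses say precisely that the rank does not increase.

The $t$-th column of each round checks the $t$-th clause $C$ of $F$. For each group $j$, the column has a fresh variable $e_j$ and at most $4^b$ clauses over $e_j$ and the group's digits. These clauses say that, if $e_j$ is true, the encoded assignment of the group makes a literal of $C$ true. The column also has the clause $\bigvee_j e_j$.

If $F$ is satisfiable, encoding one model in all columns yields a model of $F'$. Conversely, in a model of $F'$, the sum of the ranks in a column lies between $0$ and $2m$, and it drops whenever the word of values changes. So some round has the same word in all its columns. That word encodes a model of $F$.

We sweep $F'$ column by column. First insert the clause $\bigvee_j e_j$. Then, for each group $j$, insert $e_j$ and the $2b$ new digit variables. Insert and retire the group's linking and checking clauses one at a time. Retire $e_j$ and the group's digits from the previous column, and fuse each new digit. Fusing is allowed because every linking clause treats $x$ and $y$ alike. At the end of the column, retire $\bigvee_j e_j$.

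The load is at most $m+2b+3$, so $k\le bN/d+O(1)$. The assumed algorithm would decide $F$ in time $(c^{b/d})^N$ times a polynomial, contrary to SETH. ∎

### 4.2 Answer-Set Semantics

Earlier double-exponential lower bounds let universal variables hold a binary address [13, 18]. Antichains of sets have served as addresses in [9]. Our addresses form an antichain of ternary words, with one label per letter.

Fix $m\ge1$ and choose $s$ to maximize $\binom ms2^s$. Let $W$ be the set of words in $\{0,1,*\}^m$ with exactly $s$ Boolean letters. The number of Boolean letters in a uniformly random word has variance $2m/9$. By Chebyshev's inequality, it differs from its mean by less than $\sqrt m$ with probability at least $7/9$. That range contains at most $3\sqrt m$ integers, so

$$|W|\ge \frac{3^m}{4\sqrt m}.\tag{1}$$

For an integer $\mu\geq1$, let $m(\mu)$ be the least $m$ with $3^m/(4\sqrt m)\ge\mu$. For this $m$, minimality gives

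$$|W|\ge\mu\qquad\text{and}\qquad 3^m/\sqrt m\le12\mu.\tag{2}$$

Take digits $(x_1,y_1),\dots,(x_m,y_m)$. For $\alpha\in W$, define the clause

$$K_\alpha=\bigvee_{i:\,\alpha_i=0}(x_i\vee y_i)\ \vee\bigvee_{i:\,\alpha_i=1}(\neg x_i\vee\neg y_i).$$

If the values of the digits form the word $\beta$, then $K_\alpha$ is false exactly if $\beta\preceq\alpha$.

We must force $\beta$ to have at least $s$ Boolean letters. Keeping a binary counter on $\log m$ extra labels would lose a polynomial factor in the exponent. We use a unary counter whose range shrinks by one with every digit, so that it fits into the labels reserved for the digits still to come.

The counter has variables $c_{i,j}$ for $0\le i\le m$ and $0\le j\le m-i$. The variable $c_{i,j}$ demands at least $j$ Boolean letters after position $i$. The CNF formula $B$ consists of the unit clause $c_{0,s}$ and, for $1\le i\le m$ and $1\le j\le m-i+1$, the three clauses

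$$c_{i-1,j}\to c_{i,j-1},\qquad c_{i-1,j}\wedge x_i\wedge\neg y_i\to c_{i,j},\qquad c_{i-1,j}\wedge\neg x_i\wedge y_i\to c_{i,j}.\tag{3}$$

The nonexistent variable $c_{i,m-i+1}$ is read as false.

**Lemma 3.** *For $W'\subseteq W$, the formula $B\wedge\bigwedge_{\alpha\in W'}K_\alpha$ is satisfiable if and only if $W'\ne W$.*

*Proof.* We first show that an assignment of the digits extends to a model of $B$ exactly if its word $\beta$ has at least $s$ Boolean letters. If it has, set $c_{i,j}$ to true exactly when at least $j$ Boolean letters follow position $i$. This satisfies $B$.

Otherwise, let $d_i$ be $s$ minus the number of Boolean letters among $\beta_1,\dots,\beta_i$. Then $d_i\ge1$ for all $i$. In a model of $B$, induction on $i$ shows that $d_i\le m-i$ and that $c_{i,d_i}$ is true. The step uses the first clause of (3) if $\beta_i$ is Boolean, and one of the other two if $\beta_i=*$. At $i=m$ we get $1\le d_m\le0$, a contradiction.

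Now let $W'=W$. In any model of $B$, we can replace Boolean letters of $\beta$ by $*$ until exactly $s$ remain. This gives $\alpha\in W$ with $\beta\preceq\alpha$, so $K_\alpha$ is false.

If some $\beta\in W$ is missing from $W'$, take a model of $B$ with word $\beta$. Distinct words of $W$ are incomparable, so this model satisfies $K_\alpha$ for all $\alpha\in W'$. ∎

**Example 1.** For $m=2$ and $s=1$, we have $W=\{0{*},\,1{*},\,{*}0,\,{*}1\}$. The four clauses are $x_1\vee y_1$, $\neg x_1\vee\neg y_1$, $x_2\vee y_2$ and $\neg x_2\vee\neg y_2$. Together they force the word $**$, which $B$ forbids. Without the first clause, the word $0*$ is possible.

**Lemma 4.** *The formula $B$ has a sweep in which at most $m+4$ classes of variables are active at any time, and every clause is inserted after its variables and retired at once. At the end, the active classes are the $m$ sets $\{x_i,y_i\}$.*

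*Proof.* Insert $c_{0,0},\dots,c_{0,m}$, insert and retire the unit clause, and retire $c_{0,0}$. For $i=1,\dots,m$, proceed as follows.

1. Insert $x_i$, $y_i$ and $c_{i,0}$.
2. For $j=1,\dots,m-i+1$, insert $c_{i,j}$ if it exists, insert and retire the clauses (3) one at a time, and retire $c_{i-1,j}$.
3. Retire $c_{i,0}$ and fuse $x_i$ with $y_i$.

In step $(i,j)$, the active classes of variables are $i-1$ fused digits, the variables $x_i,y_i$, at most $j+1$ variables $c_{i,\cdot}$, and $m-i+2-j$ variables $c_{i-1,\cdot}$. These numbers sum to $m+4$. ∎

The fusions remain valid if further clauses or rules follow that treat $x_i$ and $y_i$ alike, as all $K_\alpha$ do.

We next turn the addresses into programs. A *covering instance* $\mathcal G$ is a sequence of disjoint nonempty *groups* of *options*, where each option $o$ comes with a set $W_o\subseteq W$. It is *solvable* if one can choose one option from each group so that the chosen sets cover $W$.

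Consider the clauses of $B$ together with a separate copy of $K_\alpha$ for every option $o$ and every $\alpha\in W_o$. We call $o$ the *owner* of this copy. Split the unnegated variables of each clause into *blocks*: singletons for the clauses of $B$, and the pairs $\{x_i,y_i\}$ for the copies of $K_\alpha$.

The atoms of $\Pi(\mathcal G)$ are the options, the digit and counter variables, an atom $w$, and two atoms $z_{C,P},z'_{C,P}$ for each block $P$ of each clause $C$. The rules use the saturation technique of Eiter and Gottlob [5]:

- **(R1)** For each group $G$, the rule $\bigvee G\leftarrow$.
- **(R2)** For each block $P$ of a clause $C$, the rules $z_{C,P}\vee z'_{C,P}\leftarrow$ and $\bigvee P\leftarrow z'_{C,P}$.
- **(R3)** For each clause $C$, a rule with head $w$. Its positive body consists of the variables negated in $C$, all atoms $z_{C,P}$, and the owner of $C$ if there is one.
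- **(R4)** For each atom $a$ other than $w$ and the options, the rule $a\leftarrow w$.
- **(R5)** The rule $\leftarrow\neg w$.

**Lemma 5.** *The program $\Pi(\mathcal G)$ is consistent if and only if $\mathcal G$ is solvable.*

*Proof.* By (R4) and (R5), an answer set contains all atoms that are not options. By (R1), it contains an option from each group. It cannot contain two from one group, since after dropping one it would still meet every head in the reduct. So it suffices to consider sets $M$ that consist of one option per group and all atoms that are not options. Each such $M$ is a model.

Let $W'$ be the union of the sets $W_o$ with $o\in M$. By Lemma 3, it remains to show that some $J\subsetneq M$ is a model of the reduct exactly if $H=B\wedge\bigwedge_{\alpha\in W'}K_\alpha$ is satisfiable.

Suppose $J\subsetneq M$ is a model of the reduct. By (R1), it contains all options in $M$. Hence $w\notin J$, since otherwise (R4) gives $J=M$. Assume that $J$ falsifies a clause $C$ that belongs to $B$ or is owned by an option in $M$. Then $J$ avoids every block $P$ of $C$. By (R2), $z'_{C,P}\notin J$ and $z_{C,P}\in J$. So $J$ contains the body of the rule (R3) for $C$, contradicting $w\notin J$. Thus $J$ satisfies $H$.

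Conversely, take a model of $H$. Let $J$ contain its true variables and the options in $M$. For each block $P$ of each clause $C$, add $z'_{C,P}$ if $P$ has a true variable, and $z_{C,P}$ otherwise. Then $J\subsetneq M$, and $J$ satisfies (R1), (R2) and (R4). Every clause is true or has an owner outside $J$, so $J$ contains no body of a rule (R3). Finally, (R5) is not violated relative to $M$. ∎

**Lemma 6.** *The program $\Pi(\mathcal G)$ has a sweep of load at most $m+9$, computable in time polynomial in the size of the program. It consists of an initial phase that does not depend on $\mathcal G$, followed by one phase per group that does not depend on the other groups. After each phase, the active classes are $\{w\}$ and the $m$ digits.*

*Proof.* We *process* a clause as follows. Insert its rule (R3). For each block, insert $z_{C,P}$ and $z'_{C,P}$, insert and retire their four rules from (R2) and (R4) one at a time, and retire the two atoms. Then retire the rule (R3). This needs at most four additional classes.

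In the initial phase, insert $w$, and insert and retire (R5). Then follow Lemma 4. After each variable, insert and retire its rule (R4), and replace the insertion of each clause by its processing. The load is at most $1+(m+4)+4$.

In the phase of a group, insert its rule (R1). For each option in turn, insert it, process the clauses it owns, and retire it. Finally retire the rule (R1). The load is at most $(m+1)+2+4$. Every rule inserted after $x_i$ and $y_i$ are fused contains both with the same sign or contains neither, so all fusions are valid. ∎

**Lemma 7.** *Every homogeneous orientation of the incidence graph of $\Pi(\mathcal G)$ has cycle-rank at most one. If all groups have at most two options, the dependency graph has cycle-rank at most two and undirected cycle-rank at most four.*

*Proof.* Delete $w$, which lowers each of these measures by at most one.

A directed cycle in a homogeneous orientation enters and leaves each of its rules by edges of different signs. Without $w$, only the rules $\bigvee P\leftarrow z'_{C,P}$ have two signs. A cycle would therefore pass through some $z'_{C,P}$. But this atom is adjacent to only one such rule, so there is no cycle.

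In the dependency graph without $w$, an arc either stays within a group, a digit or a pair $\{z_{C,P},z'_{C,P}\}$, or leads from a member of $P$ to $z'_{C,P}$. All strong components thus have at most two vertices, and hence cycle-rank at most one. Moreover, each connected component contains at most two digit or counter variables. Deleting them leaves components with at most two vertices, so the undirected cycle-rank without $w$ is at most three. ∎

Combining these lemmas gives our main lower bound.

**Theorem 4.** *Assume ETH. There is an $\varepsilon>0$ such that no algorithm decides consistency of a program given by a $k$-expression $\theta$ in time*
$$2^{\varepsilon\,3^k/\sqrt k}\cdot|\theta|^{O(1)}.$$
*This holds even for programs that have all of the following properties:*

- *every head has at most two atoms, and negation occurs only once;*
- *the dependency graph has cycle-rank at most two and undirected cycle-rank at most four;*
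- *every homogeneous orientation of the incidence graph has cycle-rank at most one.*

*Proof.* Let $F$ be a 3-CNF formula with $\mu$ clauses, and put $m=m(\mu)$. Fix a surjection $\alpha\mapsto C_\alpha$ from $W$ onto the clauses of $F$. For each variable of $F$, form a group whose options are its two literals $L$, with $W_L=\{\alpha\mid L\in C_\alpha\}$. A choice of options is an assignment, and it covers $W$ exactly if it satisfies $F$.

By Lemma 5, the resulting program is consistent exactly if $F$ is satisfiable. It has the listed properties by construction and Lemma 7, and it has polynomial size by (2). Lemma 6 gives a $k$-expression with $k=m+10$. By (2), $3^k/\sqrt k\le 12\cdot3^{10}\mu$. For sufficiently small $\varepsilon$, the stated running time therefore contradicts ETH. ∎

### 4.3 Table Size without Complexity Assumptions

The answer-set algorithm of [1] and the one in Section 3.2 compute each table from the current operation and the tables of its operands. They are thus deterministic bottom-up tree automata on $k$-expressions, where a leaf shows only its label and whether it is an atom or a rule. Let $S(k)$ be the least number of states of such an automaton that decides consistency correctly on all $k$-expressions for programs. We place no restriction on how transitions are computed.

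**Theorem 5.** *We have $\log\log S(k)=\Theta(3^k/\sqrt k)$. In particular, every such automaton needs $2^{\Omega(3^k/\sqrt k)}$ bits to encode a state.*

*Proof.* For the upper bound, use as state the table $g(\sigma)$ together with the sets of atom labels and rule labels, and apply Lemma 2.

For the lower bound, let $k\ge11$ and $m=k-10$. Let $\mathcal H$ be the family of subsets of $W$ of size $\lfloor|W|/2\rfloor$. For a nonempty $\mathcal F\subseteq\mathcal H$ and a set $X\in\mathcal H$, form a covering instance with two groups. The first has one option for each member of $\mathcal F$, with that member as its set. The second has a single option, with the set $W\setminus X$. The instance is solvable exactly if some member of $\mathcal F$ contains $X$, that is, exactly if $X\in\mathcal F$.

By Lemma 6, its $k$-expression consists of a subexpression $\sigma_{\mathcal F}$ that does not depend on $X$, followed by operations that do not depend on $\mathcal F$. Suppose that $\sigma_{\mathcal F}$ and $\sigma_{\mathcal F'}$ reach the same state for some $\mathcal F\ne\mathcal F'$. Choose $X$ in exactly one of the two families. The automaton gives the same answer on both completed expressions, contradicting Lemma 5. Hence $S(k)\ge2^{|\mathcal H|}-1$. The claim follows from $|\mathcal H|\ge2^{|W|}/(|W|+1)$ and (1). ∎

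## 5 The Role of Quantifier Alternation

The same exponent governs the higher levels of the polynomial hierarchy. A *$q$-QBF* is a closed prenex formula with $q$ alternating quantifier blocks, the innermost one existential, and a CNF matrix. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

Following the strategy of Fichte, Hecher and Pfandler [7], we repeatedly trade a quantifier block for an exponential decrease in width. Lemma 3 supplies the precise rate of this trade.

**Lemma 8.** *Let $\Psi$ be a $q$-QBF whose matrix $F$ is given with a sweep of load $\lambda$ that has no fusions, and let $m=m(2\lambda)$. In polynomial time one can construct a $(q+1)$-QBF equivalent to $\neg\Psi$, together with two sweeps of its matrix: one of load at most $m+5$, and one without fusions of load at most $2m+5$.*

*Proof.* Let $A_t$ be the set of active vertices just after the $t$-th insertion. Each vertex lies in a consecutive run of these sets, and each edge has both ends in one of them. For $v\in A_t$, introduce a variable $v_t$ in *layer* $t$. If $v$ is a variable of $F$, identify its first copy with $v$. Let $F_t$ consist of the following clauses.

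- For a variable $v\in A_{t-1}\cap A_t$, the two clauses expressing $v_t\leftrightarrow v_{t-1}$.
- For a clause $C\in A_t$, a clause saying that $C_t$ implies $C_{t-1}$ or one of the layer-$t$ copies of the literals of $C$. Here $C_{t-1}$ is omitted if it does not exist.
- The unit clause $C_t$, if $A_t$ is the last set containing the clause $C$.

Then $F_t$ has at most $2\lambda$ clauses and uses only layers $t-1$ and $t$. An assignment satisfies $F$ exactly if it extends to a model of $\bigwedge_tF_t$. In one direction, let $C_t$ record whether a true literal of $C$ has been seen so far. In the other, trace the implications back from the unit clause of $C$ to a true literal. We may thus replace $F$ by $\bigwedge_tF_t$ and add the new variables to the innermost block.

For each nonempty $F_t$, take a fresh variable $e_t$ and a surjection $\alpha\mapsto D_{t,\alpha}$ from $W$ onto the clauses of $F_t$. Define

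$$\Phi=B\ \wedge\ \Big(\bigvee_te_t\Big)\ \wedge\bigwedge_{t,\ \alpha\in W,\ L\in D_{t,\alpha}}(\neg e_t\vee\neg L\vee K_\alpha).$$

Fix an assignment of all layers. Setting $e_t$ to true imposes $K_\alpha$ for exactly those $\alpha$ for which $D_{t,\alpha}$ is true. By Lemma 3, the assignment therefore extends to a model of $\Phi$ exactly if some $F_t$ is false. We obtain a formula equivalent to $\neg\Psi$ by flipping all quantifiers, appending an existential block for the digit and counter variables and the $e_t$, and taking $\Phi$ as the matrix.

To sweep $\Phi$, start with Lemma 4 and insert the clause $\bigvee_te_t$. Then treat the layers in order, keeping only $e_t$ and $e_{t+1}$ of the selector variables active during layer $t$. For each variable of the layer, insert it, insert and retire its clauses one at a time, and retire it. This is possible because no clause of $\Phi$ contains two layer variables. The load is at most $m+5$. Omitting the $m$ fusions raises it to at most $2m+5$. ∎

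**Theorem 6.** *Fix $q\ge2$. A $q$-QBF whose matrix is given by a $k$-expression $\theta$ can be evaluated in time $\exp_{q-1}(O(3^k/\sqrt k))\cdot|\theta|$. Under ETH, there is an $\varepsilon>0$ such that time $\exp_{q-1}(\varepsilon\,3^k/\sqrt k)\cdot|\theta|^{O(1)}$ is impossible.*

*Proof.* For the upper bound, note that the matrix has no edges of sign $n$, so $\mathrm{tr}_\sigma(I,J)$ depends only on $J$. Consider assignments to the variables of $\sigma$ in the first $j$ blocks. For $j=q-1$, the *type* of such an assignment is the down-set generated by the triples of its extensions to the last block. For $j<q-1$, its type is the set of types of its extensions to block $j+1$. The table of $\sigma$ is the type of the empty assignment, with $j=0$.

A unary operation acts on down-sets by $\Gamma\mapsto{\downarrow}\varphi(\Gamma)$, and on sets of types elementwise. A union acts on down-sets by ${\downarrow}(\Gamma_1\oplus\Gamma_2)$, and on sets of types by combining all pairs. These rules are correct by the monotonicity shown in Lemma 1, and because assignments of the two operands are independent. At the root, a down-set is true if it contains a triple $R$ with $R_U=\emptyset$. A set of types is evaluated according to the quantifier of its block.

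By Lemma 2, there are at most $\exp_{q-j}(2\cdot3^k/\sqrt k)$ types for each $1\le j\le q-1$. A table therefore has size $\exp_{q-1}(O(3^k/\sqrt k))$, and each step takes time polynomial in this bound.

For the lower bound, view a 3-CNF formula with $N$ variables as a $1$-QBF. Inserting all variables first gives a sweep of load $N+1$ without fusions. Apply Lemma 8 a total of $q-1$ times, which takes polynomial time. Each application turns a fusion-free load $\lambda$ into $O(\log\lambda)$. Before the last one, the load is therefore $O(\log^{(q-2)}N)$, where $\log^{(j)}$ is the $j$-fold logarithm. By (2), the last application gives a $k$-expression with

$$3^k/\sqrt k=O(\log^{(q-2)}N).$$

For any $\delta>0$, a sufficiently small $\varepsilon$ would thus solve 3-SAT in time $O(2^{\delta N})$, contrary to ETH. ∎

## 6 Conclusion

We have determined how far the two clique-width algorithms of Bliem, Ordyniak and Woltran can be improved when a $k$-expression is given. For classical models, the optimal base is $3$ under SETH. For answer sets, the optimal dependence is $2^{\Theta(3^k/\sqrt k)}$ under ETH, also on dependency graphs of cycle-rank at most two. The corresponding bound on table size holds unconditionally for deterministic bottom-up automata.

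Our upper and lower bounds leave a constant factor in the exponent, which corresponds to a constant number of labels. We also do not know whether the same running times can be reached, up to polynomial factors, when the program has signed clique-width $k$ but no expression is supplied.
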